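# The Error of the Variance Test for Dimensional Collapse: Linear InfoNCE with Log-Concave Data and Gaussian Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard explanation of dimensional collapse says that a contrastive encoder discards the directions in which augmentation varies more than the data. Jing et al. (2022) derived this variance test by freezing the softmax weights of InfoNCE. We measure its error when the weights are not frozen. Our setting is the population loss of a linear encoder, with log-concave data in $\mathbb R^d$ and Gaussian noise added to the positive sample.

For every batch size, the optimal encoder can keep a direction whose augmentation-to-data variance ratio $\rho$ is of order $d^2$. It can also discard one whose ratio is of order $d^{-2}$. Neither order can be exceeded. For batch sizes up to $e^{\sqrt d}$, we bound all directions at once: the sum of $\sqrt\rho$ over kept directions and $1/\sqrt\rho$ over discarded directions is $O(d)$. Conversely, every pattern of errors for which this sum is a small multiple of $d$ occurs. Without log-concavity, the error is unbounded already in two dimensions.

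## 1 Introduction

Contrastive learning pulls two views of an input together and pushes different inputs apart. Despite this repulsion, the learned embeddings often fill only a subspace. Jing et al. (2022) identified strong augmentation as one cause. They showed that a linear encoder evolves by $\dot W=WX$, where $X$ is a weighted data covariance minus a weighted augmentation covariance. If $X$ is held fixed, its negative eigendirections collapse.

This suggests a test that can be run before training: compare the two variances along each direction. However, $X$ changes during training. The softmax concentrates on hard negatives, whose covariance need not resemble that of the data. We ask how much of the test remains true for the actual loss.

For Gaussian data the test is exact, and for arbitrary data it can fail by any factor. We answer the question for log-concave data, a class that includes Gaussians and uniform distributions on convex bodies. All results concern the population loss of a linear encoder, with Gaussian noise added to the positive sample.

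Our contributions are the following.

- **Examples.** For every batch size $N$ and every $s\ge1$, we construct log-concave data on which $\lfloor cd/s\rfloor$ directions of variance ratio $s^2$ are all kept. We also construct data on which $\lfloor cd/s\rfloor$ directions of ratio $s^{-2}$ all collapse (Theorem 1).
- **Matching bounds.** For log-concave data, at most $Cd/s$ errors of either kind can occur (Theorem 2). The count of kept directions assumes $N\le e^{\sqrt d}$. The count of collapsed directions, and the extreme ratios $d^{\pm2}$, hold for every $N$.
- **Depth.** The bounds on kept directions hold at every critical point of a linear network of any depth and width.

## 2 Related Works

**Collapse in linear models.** The closest result is Theorem 1 of Jing et al. (2022), which assumes a fixed $X$. Tian (2022) relates deep linear contrastive learning at fixed pair weights to principal component analysis. Ziyin et al. (2023) solve a fourth-order expansion of the loss for Gaussian data, in which the Hessian at the origin determines the rank. They also observe that $X$ has no negative eigenvalue at the origin when all views receive independent noise. We therefore perturb only the positive sample, so that strong augmentation is possible. Torralba and Weiss (2026) obtain low-rank optima from a simplified contrastive loss. We work with the exact loss, and we know of no earlier bound on the error of the variance test over log-concave data.

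**Feature suppression.** Chen et al. (2021) and Robinson et al. (2021) show that one feature can prevent a contrastive model from learning another. Our examples quantify such an interaction in both directions: a reliable feature can remove a weakly augmented feature or preserve a strongly augmented one.

**Log-concave measures.** Our bounds use stochastic localization (Eldan, 2013) and the dimension-free third-moment bound of Letwin (2026); see also Klartag and Lehec (2026). Localization was used to compare log-concave and Gaussian vectors by Eldan and Lehec (2014) and by Bizeul and Klartag (2025). Steering the process so that its barycenter stays in a prescribed set is an idea of Klartag (2018). We combine these ideas to control conditional covariances along a subspace.

## 3 The Variance Test

### 3.1 Linear Model

Let $\mu$ be a centered distribution on $\mathbb R^d$ with density $f$, covariance $\Sigma$ and finite fourth moments. A batch consists of an anchor $x_0$ and $n=N-1\ge1$ negatives $x_1,\dots,x_n$, drawn independently from $\mu$. The positive sample is $x_0+\xi$, where $\xi\sim\mathcal N(0,\Gamma)$ is independent and $\Gamma\succ0$.

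The embedding is $Wx$, without normalization. Write
$$M=W^TW,\qquad q(v)=\tfrac12v^TMv,\qquad y_j=x_0-x_j,\qquad y=y_1.$$
The expected InfoNCE loss per anchor is
$$L(M)=\mathbb E\log\Big(1+\sum_{j=1}^n e^{q(\xi)-q(y_j)}\Big).$$

Throughout, $c,C>0$ are universal constants that may change from line to line. For a symmetric matrix $A$, we write $A|_K$ for its quadratic form restricted to a subspace $K$. The expression $\operatorname{tr}A^{1/2}$ means the trace of the square root.

### 3.2 Gradient Flow Dynamics

The softmax weights of the negatives are
$$\alpha_j=\frac{e^{q(\xi)-q(y_j)}}{1+\sum_i e^{q(\xi)-q(y_i)}},\qquad \alpha=\sum_j\alpha_j,\qquad Z=\mathbb E\alpha .$$
Let $\mathbb P_N$ be the law of the batch reweighted by $n\alpha_1/Z$. Put $\hat\Sigma=\mathbb E_N\,yy^T$ and $\hat\Gamma=\mathbb E_N\,\xi\xi^T$. Differentiating $L$ gives the population form of the dynamics of Jing et al.:
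$$\dot W=WX,\qquad X(M)=-2\nabla L(M)=Z(\hat\Sigma-\hat\Gamma).$$

**Lemma 1.** *The loss has a unique minimizer $M_*$ among positive semidefinite matrices, characterized by $X(M_*)\preceq0$ and $X(M_*)M_*=0$. If gradient flow starts from an invertible $W$ and $M(t)$ converges, its limit is $M_*$.*

The proof is in Appendix B.1.

At the origin, $X(0)=\frac nN(2\Sigma-\Gamma)$. We call the eigenvalues $\rho_1\le\dots\le\rho_d$ of $(2\Sigma)^{-1}\Gamma$ the *variance ratios*. The variance test predicts that a direction is kept exactly when its ratio is below one.

**Proposition 1.** *For Gaussian data, $\operatorname{rank}M_*=\#\{i:\rho_i<1\}$.*

This follows from symmetry (Appendix B.2), and agrees with the Gaussian simulation of Jing et al.

## 4 Errors Caused by Hard Negatives

### 4.1 Collision Variance

Suppose that an input $(u,t)$ receives almost no augmentation in $u$. The encoder then magnifies $u$, and a negative is hard only if its $u$ nearly equals the anchor's. If $u$ has density $p$, these collisions occur with density proportional to $p^2$. The relevant variance of $t$ is therefore
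$$v=\frac{2\int p(u)^2\operatorname{Var}(t\mid u)\,du}{\int p(u)^2\,du},$$
which we call the *collision variance*.

A *block* is a bounded, almost everywhere continuous density of $(u,t)\in\mathbb R^m\times\mathbb R$ with finite fourth moments. We require that it be radial in $u$ and even in $t$, and that $t$ be bounded.

**Lemma 2.** *Let $\mu$ be a product of blocks $(u_b,t_b)$, $b=1,\dots,k$, with collision variances $v_b$. Let $\Gamma$ be diagonal, with entry $\varepsilon^2$ on every $u$ coordinate and entry $\gamma_b\ne v_b$ on $t_b$. For each $N$ and all sufficiently small $\varepsilon$, the kernel of $M_*$ is spanned by the coordinates $t_b$ with $\gamma_b>v_b$.*

The proof is in Appendix B.3.

### 4.2 Log-Concave Examples

In high dimension, $p$ and $p^2$ concentrate on different spheres. Convexity still allows the spread of $t$ to differ greatly between them.

**Lemma 3.** *For all sufficiently large $m$, the log-concave blocks*
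$$f_+\propto e^{-|u|}\,\mathbf 1\{|t|\le\tfrac34m-|u|\},\qquad f_-\propto e^{-\max\{|u|,\ \frac34|u|+\frac m5+\frac m{40}|t|\}}\,\mathbf 1\{|t|\le1\}$$
*satisfy $v\ge cm^2\operatorname{Var}t$ and $v\le Cm^{-2}\operatorname{Var}t$, respectively.*

Thus $m$ auxiliary coordinates can change a standard deviation by a factor of order $m$. Taking products gives our first main result.

**Theorem 1 (Prescribed errors).** *Let $N\ge2$, let $r_1,\dots,r_k>0$, and let $\mathcal I\subseteq\{1,\dots,k\}$ satisfy*
$$\sum_{b\in\mathcal I}(1+r_b^{1/2})+\sum_{b\notin\mathcal I}(1+r_b^{-1/2})\le cd .$$
*There are a symmetric log-concave $\mu$ on $\mathbb R^d$ and a Gaussian augmentation, both with diagonal covariance, such that:*

1. *coordinate $b\le k$ has variance ratio $r_b$, and the other ratios are as small as desired;*
2. *$\ker M_*=\operatorname{span}\{e_b:b\le k,\ b\notin\mathcal I\}$;*
3. *gradient flow from $W=I$ satisfies $M(t)\to M_*$.*

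In particular, for large $d$, the minimizer can have full rank although $\rho_d\ge cd^2$. It can also be singular although every ratio is at most $C/d^2$.

Without log-concavity, one auxiliary coordinate is enough for any error.

**Proposition 2.** *Let $d=2$, $N\ge2$ and $r>0$. There are densities arbitrarily close in total variation to the uniform density on a square, and Gaussian augmentations, for which $M_*$ keeps a coordinate of ratio $r$. There are others for which such a coordinate collapses.*

These three statements are proved in Appendix B.4.

## 5 Limits on the Error

### 5.1 Weighted Covariances

We now show that the examples are extremal. An invertible linear change of the input preserves the variance ratios and the rank of $M_*$, so we normalize $2\Sigma=I$. Let $R=\operatorname{range}M$ and $K=\ker M$ be the kept and collapsed subspaces.

**Lemma 4.** *Let $\mu$ be log-concave with $2\Sigma=I$. For every $M\succeq0$, $\Gamma\succ0$ and $N\ge2$:*

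1. *$\hat\Gamma\succeq\Gamma$ and $\hat\Gamma^{-1}|_K=\Gamma^{-1}|_K$;*
2. *$\operatorname{tr}(\hat\Sigma^{-1}|_K)^{1/2}\le Cd$;*
3. *$\operatorname{tr}\hat\Sigma\le Cd^2$;*
4. *$\operatorname{tr}\hat\Sigma^{1/2}\le C(d+\log^2N)$.*

The proof is in Appendix B.5. There are two obstacles. The weights may concentrate on an event of arbitrarily small probability, so tail bounds for $\mu$ do not suffice. Moreover, $\mathbb P_N$ need not be log-concave.

### 5.2 Main Bound

The *kept ratios* are the eigenvalues of $\Gamma|_R$. The *collapsed ratios* are the reciprocals of the eigenvalues of $\Gamma^{-1}|_K$. When $M$ and $\Gamma$ are diagonal, as in Theorem 1, these are the ratios of the kept and collapsed coordinates.

**Theorem 2 (Total error).** *Let $\mu$ be log-concave with $2\Sigma=I$, and let $\Gamma\succ0$ and $N\ge2$. At $M_*$,*
$$\sum_{\rm kept}\sqrt\rho\le C(d+\log^2N),\qquad \sum_{\rm kept}\rho\le Cd^2,\qquad \sum_{\rm collapsed}\frac1{\sqrt\rho}\le Cd .$$
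*The first two bounds also hold at every critical point of a linear network $W=W_\ell\cdots W_1$ of any depth and widths.*

**Corollary 1 (Rank of the optimal encoder).** *For log-concave data, $2\le N\le e^{\sqrt d}$ and every $s\ge1$,*
$$\#\{i:\rho_i\le s^{-2}\}-\frac{Cd}s\ \le\ \operatorname{rank}M_*\ \le\ \#\{i:\rho_i<s^2\}+\frac{Cd}s .$$
*For every $s$ and $N$, an error of $\lfloor cd/s\rfloor$ is attained on each side.*

Both are proved in Appendix B.6.

**Remark.** A large kept ratio requires a large batch or a nearly solved contrastive task. Indeed, $\mathbb P_N$ has density at most $n/Z$, and unit linear functionals of $y$ have exponential tails. Hence $\|\hat\Sigma\|$, and with it every kept ratio, is at most $C\log^2(eN/Z)$. Our examples have very small $Z$, because their augmentation is tiny in the auxiliary coordinates.

## 6 Conclusions

For linear InfoNCE with log-concave data and a Gaussian perturbation of the positive sample, the variance test can be wrong by a factor of order $d^2$ in either direction, and by no more. For $N\le e^{\sqrt d}$, the worst-case number of errors of factor $s^2$ is of order $d/s$ throughout $1\le s\le cd$.

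We do not know whether the $\log^2N$ term is needed for larger batches. Outside our examples, we identify the limit of gradient flow only when it exists. Finite training sets, normalized embeddings and nonlinear encoders are not covered.

## A Useful Lemmas

We take log-concave densities to be upper semicontinuous. By Prékopa's theorem, marginals and convolutions preserve log-concavity. We also use four known facts about a centered vector $Y\in\mathbb R^d$ with log-concave density $f$ and covariance $S$.

- **(F1)** $\mathbb E\log(\sup f/f(Y))\le d$, and $f(0)\ge e^{-d}\sup f$ (Fradelizi, 1997; Bobkov and Madiman, 2011).
- **(F2)** $(\mathbb E|Y|^p)^{1/p}\le C(\sqrt{\operatorname{tr}S}+p\|S\|^{1/2})$ for $p\ge1$ (Paouris, 2006; Adamczak et al., 2014). In particular, $\mathbb Ee^{c|\langle v,Y\rangle|}\le2$ when $v^TSv\le1$.
- **(F3)** If $Y$ is symmetric, then $\mathbb P(|Y|\le s\sqrt{\operatorname{tr}S})\le Cs$ for $s>0$ (Latała, 1999, with Borell's moment comparison).
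- **(F4)** If $S=I$, the matrix $H(v)=\mathbb E[\langle v,Y\rangle YY^T]$ satisfies $\|H(v)\|_F^2\le8|v|^2$ (Letwin, 2026, Theorem 1.2 and the proof of Theorem 1.1).

For $A\succ0$, write $\langle v,w\rangle_A=v^TAw$, with norm $|\cdot|_A$ and distance $\operatorname{dist}_A$.

**Lemma 5 (Gaussian approximation of sections).** *Let $\nu$ be centered and log-concave on $\mathbb R^d$ with covariance $I$. Let $V:\mathbb R^d\to[0,\infty]$ be convex with compact sublevel sets, and suppose $\mathbb E_\nu V\le d$. Put $T=\{V\le C_1d\}$ for a large universal constant $C_1$. For every subspace $K$, every $A\succ0$ on $K$, and a standard Gaussian $G$ in $K$,*
$$\mathbb E\operatorname{dist}_A^2\big(G,\,30(T\cap K)\big)\le\tfrac1{16}\operatorname{tr}A .$$

*Proof.* **Truncation.** Let $\nu_0$ be $\nu$ conditioned on $T$, with mean $a_0$ and covariance $\Sigma_0$. Markov's inequality gives $\nu(T^c)\le1/C_1$. Unit linear functionals have bounded fourth moments by (F2), so Cauchy–Schwarz gives $\Sigma_0\succeq I/2$ when $C_1$ is large.

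The point $-a_0$ is the mean of the probability measure obtained from $\nu|_{T^c}/\nu(T)$ by placing the remaining mass at $0$. Jensen's inequality gives $V(0)\le d$, and then $V(-a_0)\le3d$. Thus $-a_0\in T$, and
$$T':=(T-a_0)\cap K\subseteq2(T\cap K).$$

**Localization.** Let $J:K\to\mathbb R^d$ be the inclusion and $w_t$ a Brownian motion in $K$. Consider
$$\nu_t(dx)\propto e^{\langle h_t,x\rangle-x^TQ_tx/2}\,\nu_0(dx),$$
with mean $a_t$ and covariance $\Sigma_t$. Define
$$\Pi_t=(J^T\Sigma_t^{-1}J)^{-1},\qquad U_t=\Sigma_t^{-1/2}J\Pi_t^{1/2},\qquad \Theta_t=\Sigma_t^{-1/2}U_t .$$
The columns $u_i$ of $U_t$ are orthonormal. Starting from zero, let
$$dh_t=\Theta_t\,dw_t+\Theta_t\Theta_t^Ta_t\,dt,\qquad dQ_t=\Theta_t\Theta_t^T\,dt .$$
The coefficients are smooth in $(h,Q)$, so a solution exists up to a possible explosion time. Each $\nu_t$ is log-concave. Itô's formula gives $d\nu_t(x)=\langle x-a_t,\Theta_t\,dw_t\rangle\nu_t(x)$, and therefore
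$$da_t=J\Pi_t^{1/2}dw_t,\qquad \Sigma_t^{-1/2}\,d\Sigma_t\,\Sigma_t^{-1/2}=\sum_iH(u_i)\,dw_t^i-U_tU_t^Tdt .$$
Here $H$ is the third-moment map of $\nu_t$ after centering and whitening.

Since $H(u)v=H(v)u$, (F4) gives
$$\sum_i|H(u_i)v|^2\le\|H(v)\|_F^2\le8|v|^2.$$
The drift of $\Sigma_t^{-1}$ is therefore
$$\Sigma_t^{-1/2}\Big(U_tU_t^T+\sum_iH(u_i)^2\Big)\Sigma_t^{-1/2}\preceq9\,\Sigma_t^{-1}.$$
So $e^{-9t}v^T\Sigma_t^{-1}v$ is a nonnegative local supermartingale for every $v$. It follows that $\Theta_t$ is almost surely bounded on bounded time intervals. Since $a_t\in T$ is also bounded, there is no explosion. It also follows that
$$\mathbb E\,\Pi_t^{-1}\preceq2eI\preceq6I\qquad\text{for }t\le t_1:=1/9 .$$

**Comparison.** Put $\varphi=\operatorname{dist}_A^2(\cdot,T')$, $\eta=1/5$, and
$$\varphi_t(z)=\mathbb E\varphi(z+\eta\sqrt{t_1-t}\,G).$$
The function $\varphi$ is convex and $\varphi-|\cdot|_A^2$ is concave, so $0\preceq\nabla^2\varphi_t\preceq2A$ for $t<t_1$. The process $a_t-a_0$ stays in $T'$, where $\varphi$ vanishes. Apply Itô's formula to $\varphi_t(a_t-a_0)$ and use $\eta^2I-\Pi_t\preceq\frac14\eta^4\Pi_t^{-1}$:
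$$\mathbb E\varphi(G/15)=\frac12\,\mathbb E\int_0^{t_1}\operatorname{tr}\big[\nabla^2\varphi_t(a_t-a_0)\,(\eta^2I-\Pi_t)\big]dt\le\frac32\eta^4t_1\operatorname{tr}A .$$
Multiplying by $15^2$ gives $\mathbb E\operatorname{dist}_A^2(G,15T')\le0.06\operatorname{tr}A$. Finally, $15T'\subseteq30(T\cap K)$. ∎

**Lemma 6 (Covariance comparison).** *Let $f$ be a log-concave density on $\mathbb R^d$, let $V=\log(\sup f/f)$, and let $K$ be a subspace. Let $\omega:\mathbb R^d\to(0,1]$ be measurable and invariant under translations in $K$, with*
$$\omega((1-s)x)\ge e^{-sd}\omega(x)\qquad(0\le s\le1).\tag{1}$$
*Let $\pi\propto f\omega$ and $B=\mathbb E_\pi\operatorname{Cov}_\pi(x_K\mid x_{K^\perp})$. Let $\nu$ be centered and log-concave, with covariance $S\succ0$ and $\mathbb E_\nu V\le d$. Then, with $S_K=(S^{-1}|_K)^{-1}$,*
$$\operatorname{tr}\big(S_K^{1/2}B^{-1}S_K^{1/2}\big)^{1/2}\le Cd .$$

*Proof.* Conditioning on $x_{K^\perp}$ is conditioning on the coset $x+K$. The statement is therefore invariant under linear changes of variables, and we may assume $S=I$.

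Put $A=B^{-1/2}$ and take $T$ from Lemma 5. Let $\Psi$ be the nearest-point map from $K$ onto $30(T\cap K)$ in the norm $|\cdot|_A$. It is 1-Lipschitz in that norm. Define
$$\zeta(x)=A\big(x_K-\mathbb E_\pi[x_K\mid x_{K^\perp}]\big),\qquad \Phi(x)=\tfrac1{30}\,\mathbb E_G\Psi\big(G+\zeta(x)/4\big).$$
The field $\Phi$ takes values in $T\cap K$, and is smooth and uniformly Lipschitz in $x_K$. We bound its mean divergence from both sides.

For $x\sim\pi$, we have $\mathbb E|\zeta|_A^2=\mathbb E|G|_A^2=\operatorname{tr}A$. Lemma 5 and the triangle inequality give
$$\mathbb E|\Psi(G+\zeta/4)-G|_A^2\le\tfrac14\operatorname{tr}A.$$
By Gaussian integration by parts and Cauchy–Schwarz,
$$\mathbb E_\pi\operatorname{div}_K\Phi=\tfrac1{120}\,\mathbb E\langle\Psi(G+\zeta/4),G\rangle_A\ge\tfrac1{240}\operatorname{tr}A .\tag{2}$$

For the upper bound, we argue as in transport proofs of the Prékopa–Leindler inequality. Let $\Xi_s(x)=(1-s)x+s\Phi(x)$. This map scales $x_{K^\perp}$ by $1-s$, and for small $s$ it is a diffeomorphism between fibers. Its Jacobian factor is
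$$j_s=(1-s)^{d-\dim K}\det\big((1-s)I+sD_K\Phi\big)=1+s(\operatorname{div}_K\Phi-d)+O(s^2),$$
uniformly in $x$.

Log-concavity and $\Phi\in T$ give $f\circ\Xi_s\ge e^{-sC_1d}f$. Condition (1) gives $\omega\circ\Xi_s\ge e^{-sd}\omega$. Changing variables in $\int f\omega$, fiber by fiber, yields $\mathbb E_\pi j_s\le e^{s(C_1+1)d}$. Letting $s\downarrow0$ gives
$$\mathbb E_\pi\operatorname{div}_K\Phi\le(C_1+2)d.$$
Together with (2), this proves $\operatorname{tr}A\le Cd$. ∎

## B Delayed Proofs

### B.1 Proof of Lemma 1

The function $\log(1+\sum_je^{s_j})$ is strictly convex. For symmetric $A\ne0$, the variable $\xi^TA\xi-y^TAy$ is not almost surely zero. Hence $L$ is strictly convex.

Also $L(M)\ge\mathbb E(q(\xi)-q(y))_+$. The right side is continuous, homogeneous of degree one, and positive for nonzero $M\succeq0$. So $L$ is coercive on the cone and has a unique minimizer. The stated conditions are its first-order optimality conditions.

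Suppose $M(t)\to M$, and write $X=X(M)$. Passing to the limit in $\dot M=X(t)M(t)+M(t)X(t)$ gives $XM+MX=0$. Diagonalizing $M\succeq0$ shows that $XM=0$.

Suppose that $X$ has a positive eigenvalue. Let $\lambda$ be the smallest one, and let $P$ project onto the positive eigenspace. Choose $t_0$ so that $\|X(t)-X\|\le\lambda/4$ for $t\ge t_0$. Since $W(t)$ remains invertible, some $u(t)=W(t)^Tv$ has $0\ne u(t_0)\in\operatorname{range}P$. It satisfies $\dot u=X(t)u$.

Put $h=|Pu|^2-|(I-P)u|^2$. While $h>0$,
$$\dot h\ge2\lambda|Pu|^2-\tfrac\lambda2|u|^2\ge\lambda h .$$
Thus $h\to\infty$, contradicting the boundedness of $W$. So $X\preceq0$ and $M=M_*$. ∎

### B.2 Proof of Proposition 1

Choose coordinates with $2\Sigma=I$ and $\Gamma=\operatorname{diag}(\rho_i)$. Uniqueness and sign symmetry make $M_*$ diagonal. For diagonal $M$ with $M_{ii}=0$, the weights are independent of coordinate $i$, so
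$$\partial L/\partial M_{ii}=Z(\rho_i-1)/2.$$
By strict convexity, $(M_*)_{ii}>0$ exactly when $\rho_i<1$. ∎

### B.3 Proof of Lemma 2

By uniqueness and symmetry, $M_*$ has the form
$$M=\bigoplus_b\operatorname{diag}(a_b\varepsilon^{-2}I_{m_b},\ \beta_b).\tag{3}$$
Write $L_\varepsilon(a,\beta)$ for the loss at such a matrix. It is convex and differentiable on $\Omega=(0,\infty)^k\times\mathbb R^k$. With independent standard Gaussians $g_b\in\mathbb R^{m_b}$ and $g_b'\in\mathbb R$, we have
$$q(\xi)=\tfrac12\sum_b(a_b|g_b|^2+\beta_b\gamma_bg_b'^2),$$
which does not involve $\varepsilon$.

**The limit loss.** Put $\Delta_j=q(\xi)-q(y_j)$ and expand
$$\log\Big(1+\sum_je^{\Delta_j}\Big)=\sum_j\log\Big(1+\frac{e^{\Delta_j}}{1+\sum_{i<j}e^{\Delta_i}}\Big).$$
In term $j$, write the $u$ part of $x_j$ as that of $x_0$ plus $\varepsilon z$, where $z\in\mathbb R^m$ and $m=\sum_bm_b$. As $\varepsilon\to0$, every other $\Delta_i$ tends to $-\infty$ almost surely.

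The density and the $t_b$ are bounded. The integrand is thus dominated by a constant multiple of
$$\log\big(1+e^{q(\xi)+O(1)-\sum_ba_b|z_b|^2/2}\big).$$
The integral of this function over $z$ grows polynomially in $|q(\xi)|$. Dominated convergence gives, on $\Omega$,
$$\varepsilon^{-m}L_\varepsilon\to L_0:=n\Big(\prod_b\int p_b^2\Big)\int_{\mathbb R^m}\mathbb E\log(1+e^{\Delta})\,dz,$$
where
$$\Delta=\tfrac12\sum_b\big[a_b(|g_b|^2-|z_b|^2)+\beta_b(\gamma_bg_b'^2-s_b^2)\big].$$
Here $s_b$ is the difference of two conditionally independent copies of $t_b$ given $u_b$, with $u_b$ drawn from the density proportional to $p_b^2$. The $s_b$ are bounded, independent of each other and of the Gaussians, and $\mathbb Es_b^2=v_b$.

**Its minimizer.** The function $L_0$ is differentiable and strictly convex. Its sublevel sets in $\Omega_+=\Omega\cap\{\beta\ge0\}$ are compact, for two reasons. First, $\Delta\ge\frac12\sum_b(a_b+\beta_b)$ on a fixed set of positive measure, which bounds $(a,\beta)$. Second, for bounded $\beta$, the inequality $q(\xi)\ge0$ bounds $L_0$ below by a positive multiple of $\prod_ba_b^{-m_b/2}$. Hence $L_0$ has a unique minimizer $(a^*,\beta^*)$ in $\Omega_+$.

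At any point with $\beta_b=0$, the variable $\Delta$ is independent of $(g_b',s_b)$. There $\partial L_0/\partial\beta_b$ is a positive multiple of $\gamma_b-v_b$. If $\gamma_b<v_b$, this forces $\beta_b^*>0$. If $\gamma_b>v_b$, convexity forces $\beta_b^*=0$, with a strictly positive partial derivative.

**Small $\varepsilon$.** Differentiable convex functions that converge pointwise on an open set to a finite differentiable limit converge locally uniformly, as do their gradients (Rockafellar, 1970, Theorems 10.8 and 25.7). So $L_\varepsilon$ has local minimizers in $\Omega_+$ tending to $(a^*,\beta^*)$. By convexity, they represent $M_*$.

Coordinates with a positive limit are eventually positive. In the other coordinates the partial derivative is eventually positive, so they equal zero. ∎

### B.4 Proofs of Lemma 3, Theorem 1 and Proposition 2

**The block $f_+$.** Put $r=|u|$ and $l=3m/4-r$. Given $u$, the variable $t$ is uniform on $[-l,l]$. The density of $l$ is proportional to $l\,r^{m-1}e^{-r}$.

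For $m\ge16$ and $r\le3m/4$, the derivative of $\log(r^{m-1}e^{-r})$ is at least $1/4$. So the density of $l$ divided by $le^{-l/4}$ is nonincreasing. Comparison with this gamma law gives $\mathbb El^2\le96$, and hence $\operatorname{Var}t\le32$.

Under $p^2$, the variable $s=r/m$ has density proportional to $s^{m-1}e^{-2ms}(3/4-s)^2$ on $[0,3/4]$. It concentrates at $1/2$. Therefore $v=(1+o(1))\frac23(m/4)^2$.

**The block $f_-$.** Put $s=|u|/m$ and $\psi(s)=\max\{s,\frac34s+\frac15\}$. Up to normalization, $p(u)$ equals $e^{-m\psi(s)}$ times a factor in $[c/m,2]$.

By Laplace's method, $s$ concentrates under $p$ at the maximizer of $\log s-\psi(s)$, which is $1$. Under $p^2$ it concentrates at the maximizer of $\log s-2\psi(s)$, which is $2/3$. In both cases, deviations of fixed size have probability exponentially small in $m$.

For $s\ge0.9$, the variable $t$ is conditionally uniform on $[-1,1]$. So $\operatorname{Var}t\to1/3$. For $s\le0.8$, its conditional density on $[-1,1]$ is proportional to $e^{-m|t|/40}$. So $v\le6400/m^2+Ce^{-cm}$. This proves Lemma 3. ∎

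**Theorem 1.** Use $f_+$ with $m_b\ge C(1+r_b^{1/2})$ for $b\in\mathcal I$, and $f_-$ with $m_b\ge C(1+r_b^{-1/2})$ otherwise. If $c$ is small, the integers $m_b$ can be chosen with $\sum_b(m_b+1)=d$.

List the $t_b$ as the first $k$ coordinates, and set $\gamma_b=2r_b\operatorname{Var}t_b$. By Lemma 3, $\gamma_b<v_b$ for $b\in\mathcal I$ and $\gamma_b>v_b$ otherwise. Lemma 2 gives parts 1 and 2.

The flow from $W=I$ keeps the form (3) by symmetry, and it is bounded by coercivity. Its limit set is connected and consists of critical points. By strict convexity, there is at most one critical $M$ for each support of $(a,\beta)$. So $M(t)$ converges, and Lemma 1 gives part 3. ∎

**Proposition 2.** Take the block
$$(1-\delta)\operatorname{Unif}([-1,1]^2)+\delta\operatorname{Unif}([-\delta^3,\delta^3]\times[-h,h]).$$
The strip $|u|\le\delta^3$ contributes order $1/\delta$ to $\int p^2$, and its complement contributes order one. As $\delta\to0$, we get $v\to2h^2/3$ and $\operatorname{Var}t\to1/3$.

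Apply Lemma 2 with $\gamma=2r\operatorname{Var}t$ and small $\delta$. The coordinate $t$ is kept if $h^2=2r$, and it collapses if $h^2=r/2$. ∎

### B.5 Proof of Lemma 4

The case $M=0$ is immediate, so assume $M\neq0$.

#### Part 1

Write $\Gamma^{1/2}M\Gamma^{1/2}=O\operatorname{diag}(\lambda_i)O^T$, with $O$ orthogonal and $\lambda_1>0$ the largest eigenvalue. Put $\xi=\Gamma^{1/2}Og$. Then $g$ is standard Gaussian and $q(\xi)=\frac12\sum_i\lambda_ig_i^2$.

Under $\mathbb P_N$, the law of $g$ is reweighted by a nondecreasing function of $q(\xi)$. Sign symmetry makes $\mathbb E_Ngg^T$ diagonal. Its diagonal entries are at least one by Chebyshev's association inequality, and they equal one when $\lambda_i=0$. For $v\in K$, the vector $O^T\Gamma^{-1/2}v$ is supported where $\lambda_i=0$. Both claims follow.

#### Part 2

Let $\mathcal E$ be an independent exponential variable of mean one, and put $\tau=\mathcal Ee^{q(\xi)}$. Define
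$$k_\tau(v)=1-\exp(-\tau e^{-q(v)}),\qquad F_\tau(x)=\int k_\tau(x-x')\,\mu(dx').$$
The identity $1/(1+a)=\mathbb Ee^{-a\mathcal E}$ gives
$$\omega(x):=\mathbb E[\alpha\mid x_0=x]=\mathbb E_\tau\big[1-(1-F_\tau(x))^n\big].\tag{4}$$
Under $\mathbb P_N$, the anchor has law $\pi=f\omega/Z$.

We check (1). The function $s\mapsto1-\exp(-\tau e^{-s})$ is the tail of a Gumbel density, so it is decreasing and log-concave. Thus $k_\tau$, viewed on $R$, is even, integrable and log-concave. Consequently $F_\tau$ depends only on $x_R$, and is an integrable log-concave function on $R$ with barycenter zero. By (F1),
$$F_\tau((1-s)x)\ge F_\tau(x)^{1-s}F_\tau(0)^s\ge e^{-sd}F_\tau(x).$$
The function $1-(1-F)^n$ is increasing and concave on $[0,1]$ and vanishes at zero. So $\omega$ satisfies (1).

Lemma 6 with $\nu=\mu$, whose hypothesis holds by (F1), now gives $\operatorname{tr}B^{-1/2}\le Cd$.

The weight $\alpha_1$ does not depend on the $K$ component of $x_0$. Conditioning on all the other variables therefore gives $\hat\Sigma\succeq JBJ^T$, where $J$ is the inclusion of $K$. Equivalently, $\|\hat\Sigma^{-1/2}JB^{1/2}\|\le1$, which is $\hat\Sigma^{-1}|_K\preceq B^{-1}$. This proves part 2.

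#### Part 3

Let $V=\log(\sup f/f)$. We first show that
$$|x|\le C(d+V(x)).\tag{5}$$
Put $v=x/|x|$. By (F2), $\int f(z)e^{c\langle v,z\rangle}dz\le2$. Substitute $(x+z)/2$ for $z$, and use $f((x+z)/2)\ge e^{-V(x)/2}f(z)$ and Jensen's inequality. This gives $2\ge2^{-d}e^{(c|x|-V(x))/2}$, which is (5).

By (F1) and (1), $(f\omega)(x/2)\ge e^{V(x)/2-d}(f\omega)(x)$ wherever $f(x)>0$. Integration gives
$$\mathbb E_Ne^{V(x_0)/2}\le(2e)^d.$$

Replacing $x_1$ by $(x_0+x_1)/2$ does not decrease $\alpha_1$, and multiplies $f(x_1)$ by at least $e^{(V(x_1)-V(x_0))/2}$. Integration gives
$$\mathbb E_Ne^{(V(x_1)-V(x_0))/2}\le2^d.$$

By Cauchy–Schwarz, $\mathbb E_Ne^{V(x_i)/4}\le(2e)^d$ for $i=0,1$. Hence $\mathbb E_NV(x_i)^2\le Cd^2$, and (5) gives $\mathbb E_N|y|^2\le Cd^2$.

#### Part 4

**Step 1: a log-concave reference law.** Let $\sigma(s)=1/(1+e^{-s})$. For the same $M$, let $\mathbb P_2$ be the law of $(x_0,x_1,\xi)$ reweighted by $\sigma(q(\xi)-q(y))/Z_2$, where $Z_2$ normalizes.

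In the notation of part 1, put $Q=q(\xi)$ and
$$D=\tfrac12\lambda_1g_1^2=Q-\tfrac12\sum_{i\ge2}\lambda_ig_i^2 .$$
Let $\tilde{\mathbb P}$ be $\mathbb P_2$ reweighted in proportion to $D^{1/2}$. This factor cancels the Jacobian of the change of variables from $|g_1|$ to $Q$. Under $\tilde{\mathbb P}$, the density of $(y,Q,g_2,\dots,g_d)$ is therefore proportional to
$$f_y(y)\,\sigma(Q-q(y))\exp\Big(-\frac Q{\lambda_1}-\frac12\sum_{i\ge2}\Big(1-\frac{\lambda_i}{\lambda_1}\Big)g_i^2\Big)\mathbf 1\{D>0\},$$
where $f_y$ is the unweighted density of $y$. Every factor is log-concave, because $\sigma$ is increasing and log-concave, $\lambda_i\le\lambda_1$, and $D$ is concave in these variables.

Let $\nu$ be the law of $y$ under $\tilde{\mathbb P}$, and let $S$ be its covariance. Then $\nu$ is symmetric and log-concave. Its density is $f_y$ times a function that is maximal at zero. So (F1), applied to $\nu$, gives $\mathbb E_\nu\log(f_y(0)/f_y)\le d$. Apply Lemma 6 to $f_y$, with $K=\mathbb R^d$, $\omega=1$ and $B=I$:
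$$\operatorname{tr}S^{1/2}\le Cd.\tag{6}$$

**Step 2: removing the factor $D^{1/2}$.** By Prékopa's theorem, $\Lambda(s)=-\log\tilde{\mathbb P}(D>s)$ is convex, with $\Lambda(0)=0$. Since $D$ has a continuous law, $\Lambda(D)$ is exponential with mean one. With $\bar D=\tilde{\mathbb E}D$, Jensen's inequality gives $\Lambda(\bar D)\le1$. Hence
$$\tilde{\mathbb P}(D\le s\bar D)\le\Lambda(s\bar D)\le s\qquad(0\le s\le1).$$
It follows that $\tilde{\mathbb E}(D/\bar D)^{-3/4}\le4$. Also $\tilde{\mathbb E}(D/\bar D)^{-1/2}\ge1$, by Jensen's inequality. Therefore
$$\tilde{\mathbb E}\big(d\mathbb P_2/d\tilde{\mathbb P}\big)^{3/2}\le4.\tag{7}$$

**Step 3: passing to batch size $N$.** Put $\theta=nZ_2/Z$. We have $\alpha_1\le\sigma(q(\xi)-q(y))\le\alpha$. Thus $1\le\theta\le n$, and the law of $(x_0,x_1,\xi)$ under $\mathbb P_N$ has density at most $\theta$ relative to $\mathbb P_2$.

By (7), its density $h$ relative to $\tilde{\mathbb P}$ satisfies $\|h\|_1=1$ and $\|h\|_{3/2}\le3\theta$. Let $p=3+\log\theta$, with conjugate exponent $p'$. Interpolation gives $\|h\|_{p'}\le(3\theta)^{3/p}\le e^3$. For every $A\succ0$, Hölder's inequality and (F2) then give
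$$\operatorname{tr}(A^{-1}\hat\Sigma)=\mathbb E_N|A^{-1/2}y|^2\le C\big(\operatorname{tr}(A^{-1}S)+p^2\|A^{-1/2}SA^{-1/2}\|\big).\tag{8}$$
By Cauchy–Schwarz,
$$\operatorname{tr}\hat\Sigma^{1/2}\le\sqrt{\operatorname{tr}A\cdot\operatorname{tr}(A^{-1}\hat\Sigma)}.\tag{9}$$
If $\theta\le8$, take $A=S^{1/2}$. Then (6), (8) and (9) give $\operatorname{tr}\hat\Sigma^{1/2}\le Cd$.

**Step 4: the case $\theta>8$.** Write $F=F_\tau(x_0)$. By (4), $Z_2=\mathbb EF$ and $Z=\mathbb E[1-(1-F)^n]$. For $F\le1/n$ we have $1-(1-F)^n\ge nF/2$, so
$$\mathbb E[F\mathbf 1\{F\le1/n\}]\le2Z/n\le Z_2/4.$$
For every Borel set $U$, it follows that
$$\mathbb P_2(x_1\in U)\le\frac{\mathbb E\min\{F,\mu(U)\}}{Z_2}\le\frac14+n\mu(U).$$

By (F2) and Markov's inequality, some $r\le C(\sqrt d+\log N)$ satisfies $\mu(|x|>r)\le1/(8n)$. Then $\mathbb P_2(|x_1|>r)\le3/8$. The law $\mathbb P_2$ is symmetric in $x_0$ and $x_1$, so $\mathbb P_2(|y|\le2r)\ge1/4$.

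Hölder's inequality and (7) give $\nu(|y|\le2r)\ge2^{-10}$. By (F3),
$$\operatorname{tr}S\le Cr^2\le C(d+\log^2N).$$
Now take $A=S$. By (8), $\operatorname{tr}(S^{-1}\hat\Sigma)\le C(d+\log^2N)$, and (9) completes the proof. ∎

### B.6 Proofs of Theorem 2 and Corollary 1

At $M_*$, we have $X|_R=0$. At a critical point of a deep linear network, multiplying the gradient in $W_\ell$ on the right by $W_\ell^T$ gives $WXW^T=0$, which again means $X|_R=0$. In both cases, part 1 of Lemma 4 gives
$$\Gamma|_R\preceq\hat\Gamma|_R=\hat\Sigma|_R.$$
Eigenvalue interlacing and parts 3 and 4 give the two bounds on kept ratios.

At $M_*$, we also have $\hat\Sigma\preceq\hat\Gamma$. Hence
$$\Gamma^{-1}|_K=\hat\Gamma^{-1}|_K\preceq\hat\Sigma^{-1}|_K,$$
and part 2 gives the bound on collapsed ratios. This proves Theorem 2.

For the corollary, let $r=\operatorname{rank}M_*$. Interlacing and $\log^2N\le d$ give
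$$\sum_{i\le r}\rho_i^{1/2}\le Cd,\qquad\sum_{i>r}\rho_i^{-1/2}\le Cd .$$
Each sum has at most $Cd/s$ terms of size at least $s$, which proves the two inequalities.

For sharpness, apply Theorem 1 with $k=\lfloor cd/s\rfloor$ after halving $c$, and make the auxiliary ratios smaller than $s^{-2}$. Taking every $r_b=s^2$ and $\mathcal I=\{1,\dots,k\}$ gives rank $d$, with only $d-k$ ratios below $s^2$. Taking every $r_b=s^{-2}$ and $\mathcal I=\emptyset$ gives rank $d-k$, with all $d$ ratios at most $s^{-2}$. ∎
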